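# Finite sample valid confidence sets of mode with the exact rate and the exact constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul and Kuchibhotla (2025) constructed a confidence interval for the mode that is valid for every unimodal distribution and every sample size. At a peak of order $\beta$ its width is $o_P(n^{-1/(1+2\beta)}(\log n)^{1/\beta})$. We first remove the logarithmic factor under the same hypothesis, and then determine the optimal constant. At a density with a power-type peak, we give an explicit asymptotic lower bound on the expected length (Lebesgue measure) of every valid confidence set, including one designed for that very density. A single finite sample valid procedure attains this bound for all $\beta\ge1/2$ without knowing the location, order or shape of the peak, and its coverage converges to the nominal level. The threshold is sharp: for $\beta<1/2$, no valid procedure attains the bound throughout even a known location family.

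## 1 Introduction and Motivation

Call $\theta_0$ a mode of a distribution function $F$ if $F$ is convex to the left of $\theta_0$ and concave to the right. Call $F$ unimodal if it has a mode. When the density falls from its maximum like $|x-\theta_0|^\beta$, the minimax rate for estimating $\theta_0$ is
$$r_n=n^{-1/(1+2\beta)}.$$
The lower bound for $\beta=2$ is due to Has'minskii (1979). Arias-Castro, Qiao and Zheng (2022) treat general $\beta$ and attain the rate adaptively with multiscale histograms. Additional smoothness permits faster point estimation (Eddy, 1980).

Less is known about confidence sets whose validity rests on unimodality alone. The intervals of Lanke (1974) and Edelman (1990) are valid in finite samples but do not shrink to a point. The multiscale tests of Dümbgen and Walther (2008) have finite sample level and localize a quadratic peak to within $O_P((\log n/n)^{1/5})$. Wang and Ramdas (2026) develop e-values for unimodality, including the optimal one against a fixed alternative, and confidence sequences for discrete modes. Doss and Wellner (2019) give asymptotically valid intervals under the stronger constraint of log-concavity.

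The closest work is Paul and Kuchibhotla (2025). Their Theorems 1 and 2 give a finite sample valid interval of width $o_P(r_n(\log n)^{1/\beta})$ under a condition of Sager (1975). They attribute the logarithm to adaptation, and ask for a less conservative construction with exactly the rate $r_n$. Sharper rates stated there for two other methods are discussed in Remark 1.

Beyond the rate lies the question of the constant. Pratt (1961) showed that expected length at one given distribution is minimized by inverting the most powerful tests against that distribution. Cai, Low and Xia (2013) use the smallest expected length at a given function as a benchmark in shape constrained regression, and attain it up to constant factors. Armstrong and Kolesár (2018) compute it exactly for linear functionals over convex classes. This benchmark belongs to an oracle who is told the distribution, and one procedure usually cannot attain it at many distributions at once. We show that for the mode this is asymptotically possible precisely when $\beta\ge1/2$.

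### 1.1 Contributions and Organization

1. We give a finite sample valid interval of width $O_P(r_n)$ for every $\beta>0$, under the hypothesis of Paul and Kuchibhotla's Theorem 2. The bound has exponential tails and the optimal dependence on the level (Theorems 1 and 2).
2. We compute a constant $L_\alpha(f)$ such that every valid set has expected length at least $(L_\alpha(f)-o(1))r_n$ at $f$ (Theorem 3).
3. Our main result is a single finite sample valid set whose expected length is $(L_\alpha(f)+o(1))r_n$ at every power-type peak with $\beta\ge1/2$, and whose coverage there tends to $1-\alpha$ (Theorems 4 and 5). No interval attains $L_\alpha(f)$, but the convex hull of this set comes within a factor $1+O(1/\sqrt{\log(1/\alpha)})$.
4. We prove that such adaptation to the constant is impossible for every $\beta<1/2$ (Theorem 6).

**Organization.** Section 2 contains the procedures and the theorems. Section 3 evaluates the constant in examples, and Section 4 lists what remains open. All proofs are in the appendix.

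## 2 Methods

Let $X_1,\dots,X_n$ be iid from $F$. A confidence set is *valid at level $1-\alpha$* if, for every $n$, every unimodal $F$ and every mode $\theta_0$ of $F$, it contains $\theta_0$ with probability at least $1-\alpha$. Sets may be randomized, and membership is assumed jointly measurable in the point and the data.

We write $\mathrm{Leb}(A)$ for Lebesgue measure and $\mathrm{Width}(A)=\sup A-\inf A$, with $\mathrm{Width}(\emptyset)=0$. Throughout, $Z$ is standard normal with distribution function $\Phi$, $z=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

### 2.1 A confidence interval of mode with the exact rate

In Algorithm 1, half of the sample proposes a peak at each dyadic scale and the other half confirms it.

> **Algorithm 1.** *Input:* $X_1,\dots,X_n$ and $\alpha\in(0,1)$. If $n=1$, return $\mathbb R$.
>
> 1. Put $N=\lfloor n/2\rfloor$. For a set $B$, let $y(B)$ be the square root of the number of $X_1,\dots,X_N$ in $B$. Define $y'(B)$ likewise from $X_{N+1},\dots,X_{2N}$.
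> 2. For $1\le j\le\log_2n$, let $J_j$ be the leftmost maximizer of $y$ among the bins $(i2^{-j},(i+1)2^{-j}]$, $i\in\mathbb Z$. For $1\le k\le j$ put
> $$G_{jk}=y(J_j)-\max_\pm y(J_j\pm k2^{-j}),\qquad G'_{jk}=y'(J_j)-\max_\pm y'(J_j\pm k2^{-j}),$$
> where the maxima are over the two translates of $J_j$.
> 3. Accept $(j,k)$ if
> $$\sum_{i=k}^je^{-G_{ik}}\le1\quad\text{and}\quad G'_{jk}\ge2\sqrt{G_{jk}+k+\log(2/\alpha)}.\tag{1}$$
> 4. Return the intersection $\widehat{\mathrm{CI}}_{n,\alpha}$ of the intervals $[\inf J_j-k2^{-j},\ \sup J_j+k2^{-j}]$, over all accepted pairs, with
> $$I^0=\{\theta:\ |X_{N+i}-\theta|\le(6N/\alpha)|X_{N+i}-X_i|\ \text{ for all }i\le N\}.$$

**Theorem 1.** *For every $\alpha\in(0,1)$, the interval $\widehat{\mathrm{CI}}_{n,\alpha}$ is valid at level $1-\alpha$.*

The proof is in Appendix S.2. We study the width under the following condition.

**Assumption 1.** $F$ has a unimodal density $f$ with mode $\theta_0$, and for some $R>1$ and $\rho,\beta,\delta_0>0$,
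$$\inf_{|x-\theta_0|\le\delta}f(x)\ \ge\ (1+\rho\delta^\beta)\sup_{|x-\theta_0|\ge R\delta}f(x)\qquad(0<\delta\le\delta_0).$$

The hypothesis of Paul and Kuchibhotla's Theorem 2 implies Assumption 1, with $R=\max(R_1,R_2)$ in their notation.

**Theorem 2.** *Under Assumption 1 there are $c,C,n_0>0$, depending only on $f$ and $\beta$, such that for $n\ge n_0$, $\alpha\in(0,1)$ and $\log(2/\alpha)\le t\le cn$,*
$$\mathbb P\Big(\mathrm{Width}(\widehat{\mathrm{CI}}_{n,\alpha})>C(t/n)^{1/(1+2\beta)}\Big)\le Ce^{-t}.$$
*If also $\mathbb E|X_1|^\gamma<\infty$ for some $\gamma>0$, then for $n\ge n_0$ and $\alpha\ge1/n$,*
$$\big(\mathbb E\,\mathrm{Width}(\widehat{\mathrm{CI}}_{n,\alpha})^2\big)^{1/2}\le C\{\log(2/\alpha)/n\}^{1/(1+2\beta)}.$$

The logarithm disappears because a scale is charged only the fraction $e^{-G_{jk}}$ of the error budget. The contrasts $G_{jk}$ grow geometrically above the scale $r_n$, so all coarse scales together cost a constant. Making the charge depend on the data is in the spirit of the adaptive alpha-spending of Tian and Ramdas (2021). The proof is in Appendix S.3.

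### 2.2 The smallest possible expected length

An exact constant requires the peak to have a limiting shape.

**Assumption 2.** $F$ has a unimodal density $f$ with mode $\theta_0$, and for some $f_0,c_+,c_-,\beta,\eta>0$,
$$f(\theta_0+x)=f_0-p(x)+O(|x|^{\beta+\eta})\quad(x\to0),\qquad p(x)=\begin{cases}c_+x^\beta,&x\ge0,\\ c_-|x|^\beta,&x<0.\end{cases}$$

This implies Assumption 1 for large $R$. It holds with $\beta=2$ if the unimodal density $f$ is three times differentiable at $\theta_0$ and $f''(\theta_0)<0$. It also covers all the densities simulated by Paul and Kuchibhotla.

To make a nearby point a mode, one flattens the top of $f$ while preserving mass. We now describe the shape of this perturbation. Let $\lambda_\pm>0$ be the unique solutions of
$$\beta\lambda_\pm^{\beta+1}+(\beta+1)\lambda_\pm^\beta=c_\pm/c_\mp .$$
For $u\ne0$ with sign $\pm$, put $u^*=-\lambda_\pm u$ and
$$\psi_u(x)=\{p(u^*)-p(x)\}\,\mathbf 1\{x\text{ lies strictly between }u\text{ and }u^*\}.\tag{2}$$
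The equation for $\lambda_\pm$ says exactly that $\int\psi_u=0$. As $x$ moves from $u$ to $u^*$, the function $\psi_u$ is first negative and then positive. Integration gives $\|\psi_u\|^2=\kappa_\pm|u|^{1+2\beta}$, where
$$\kappa_\pm=\frac{c_\pm^2+c_\mp^2\lambda_\pm^{1+2\beta}}{1+2\beta}-c_\mp^2\lambda_\pm^{2\beta}(1+\lambda_\pm).$$
Define $d(u)=\|\psi_u\|/\sqrt{f_0}$ and
$$L_\alpha(f)=\int_{\mathbb R}\Phi(z-d(u))\,du=\Big\{\Big(\frac{f_0}{\kappa_+}\Big)^{\frac1{1+2\beta}}+\Big(\frac{f_0}{\kappa_-}\Big)^{\frac1{1+2\beta}}\Big\}\ \mathbb E(z+Z)_+^{\frac2{1+2\beta}}.\tag{3}$$

**Theorem 3.** *Let $f$ satisfy Assumption 2 with any $\beta>0$, and let $\alpha\in(0,1)$. Every sequence $C_n$ of sets valid at level $1-\alpha$, even one chosen with knowledge of $f$, satisfies*
$$\liminf_{n\to\infty}\ r_n^{-1}\,\mathbb E_f\,\mathrm{Leb}(C_n)\ \ge\ L_\alpha(f).$$
*If the $C_n$ are intervals, the inequality is strict.*

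The proof, in Appendix S.4, applies Pratt's argument to the flattened densities. As $\alpha\to0$, $L_\alpha(f)$ has order $\{\log(1/\alpha)\}^{1/(1+2\beta)}$. So Theorem 2 is of optimal order in both $n$ and $\alpha$.

**Remark 1.** Theorems 4 and 6 of Paul and Kuchibhotla state that, for $\beta\ge1$, their M-estimation sets have width $O_P(\ell(n)r_n)$ with $\ell(n)$ diverging arbitrarily slowly. These two statements cannot hold. Before enlargement by $\pm h$, those sets retain $\theta$ whenever
$$P_n(\widehat\theta_1-h,\widehat\theta_1+h]-P_n(\theta-h,\theta+h]\le C_\alpha n^{-1/2}.$$
Here $P_n$ is an empirical measure and $\widehat\theta_1=\theta_0+O_P(r_n)$. Put $s=cn^{-1/(2+2\beta)}$. Under Assumption 2 the left side is at most $Cs^{1+\beta}+O_P(\sqrt{s/n})$, uniformly in $h\le s$ and $|\theta-\theta_0|\le s$. For small $c$, all these $\theta$ are therefore retained with probability tending to one. For $h>s$, the set contains both $\widehat\theta_1-h$ and $\widehat\theta_1+h$. In either case the width is at least $2s$, which exceeds $r_n$ by a power of $n$.

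### 2.3 A confidence set of mode attaining the smallest expected length

The oracle tests the point $\theta_0+t$ with the statistic $\sum_i\psi_t(X_i-\theta_0)$. To imitate it, we need $\beta$ and $c_+/c_-$ consistently, and $\theta_0$ to within $o_P(r_n)$. We obtain these from a vanishing fraction of the data, by a Richardson-type extrapolation from the flanks of the peak.

For a vector $A=(A_i^\pm)_{i=0,1,2}\in\mathbb R^6$, put $D_i^\pm=A_i^\pm-A_{i+1}^\pm$ for $i=0,1$, and
$$Q(A)=\sqrt{\frac{D_1^+D_1^-}{D_0^+D_0^-}},\qquad \Gamma(A)=\frac{2(2Q-1)}{Q(1+\log_2Q)}\cdot\frac{(Q-1)(A_0^--A_0^+)+D_0^--D_0^+}{D_0^++D_0^-}.$$
Call $A$ *regular* if all $D_i^\pm>0$ and $Q>1$. Fix any integers $\ell=\ell_n\ge4$ with $\ell\to\infty$ and $\ell^2=o(\log n)$.

> **Algorithm 2.** *Input:* $X_1,\dots,X_n$ and $\alpha\in(0,1/2)$. Put $\varepsilon=\alpha/\ell$ and $z_n=\Phi^{-1}(1-\alpha+3\varepsilon)$.
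>
> 1. Let $I=\widehat{\mathrm{CI}}_{n,\varepsilon}$, computed from the whole sample. Split the sample into $S_1,S_2,S_3$ with $|S_1|=|S_2|=n_1=\lfloor n/\ell\rfloor$. If $n_1<2$, return $I$.
> 2. Run Algorithm 1 on $S_1$ with $\ell^{-2}$ in place of $\alpha$. Let $w$ be the width of the result and $\widetilde\theta$ its midpoint. If $w=0$, return $I$.
> 3. For $\ell^2<j\le2\ell^2$, put $h_j=8^jw$ and let $A^{(j)}$ have the entries
> $$A_i^\pm=\frac{\#\{X\in S_2:\ 2^ih_j\le\pm(X-\widetilde\theta)<2^{i+1}h_j\}}{n_12^ih_j}.$$
> If some $A^{(j)}$ is not regular, return $I$. Otherwise set
> $$\widehat\theta=\widetilde\theta-\ell^{-2}\sum_jh_j\Gamma(A^{(j)}).$$
> From $A^{(\ell^2+1)}$ compute $\widehat\beta=\log_2Q$ and $\widehat c_\pm=D_0^\pm/(D_0^++D_0^-)$. Let $\widehat\psi_u$ be (2) with these parameters.
> 4. For $\theta\in\mathbb R$, put $t=\theta-\widehat\theta$ if $|\theta-\widehat\theta|\ge w/\ell^3$, and $t=w/\ell^3$ otherwise. Set
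> $$\phi_\theta(x)=\frac{\widehat\psi_t(x-\theta+t)}{\sup|\widehat\psi_t|},\qquad T(\theta)=\sum_{X\in S_3}\phi_\theta(X),\qquad V(\theta)=\sum_{X\in S_3}\phi_\theta(X)^2.$$
> 5. Return the set $\widehat{\mathrm{CS}}_{n,\alpha}$ of all $\theta\in I$ such that
> $$T(\theta)\le z_n\sqrt{V(\theta)}+(z_n+1)\varepsilon^{-3/2}.\tag{4}$$

**Theorem 4.** *For every $\alpha\in(0,1/2)$, the set $\widehat{\mathrm{CS}}_{n,\alpha}$ is valid at level $1-\alpha$.*

Validity does not require the preliminary estimates to be accurate. Whatever their values, $\phi_\theta$ has nonpositive mean under every distribution with mode $\theta$. The proof is in Appendix S.5.

**Theorem 5.** *Let $\alpha\in(0,1/2)$. Suppose $f$ satisfies Assumption 2 with $\beta\ge1/2$, and $\mathbb E|X_1|^\gamma<\infty$ for some $\gamma>0$. Then:*

*(i) $r_n^{-1}\,\mathbb E_f\,\mathrm{Leb}(\widehat{\mathrm{CS}}_{n,\alpha})\to L_\alpha(f)$.*

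*(ii) $\mathbb P_f(\theta_0\in\widehat{\mathrm{CS}}_{n,\alpha})\to1-\alpha$.*

*(iii) If $z\ge1$, then for a constant $C$ depending only on $\beta$ and $c_+/c_-$,*
$$\limsup_{n\to\infty}\ r_n^{-1}\,\mathbb E_f\,\mathrm{Width}(\widehat{\mathrm{CS}}_{n,\alpha})\le(1+C/z)\,L_\alpha(f).$$

By Theorem 3, no valid procedure improves on (i) at even one of these densities. Part (iii) shows that the convex hull, which is a valid interval, has efficiency tending to one as $\alpha\to0$. The limits are for fixed $f$, whereas validity holds uniformly over all unimodal laws.

The main step is to show that $\widehat\theta-\theta_0=o_P(r_n)$. The estimate from scale $h$ has variance of order $h^{1-2\beta}/n_1$. For $\beta>1/2$, wide scales are more informative than the scale $r_n$. For $\beta=1/2$, all scales are equally informative and averaging over them supplies the gain. The proof is in Appendix S.6.

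**Remark 2.** Since $\widehat{\mathrm{CS}}_{n,\alpha}\subset I$, its width is $O_P((\log\ell_n/n)^{1/(1+2\beta)})$ under Assumption 1 alone, for every $\beta>0$. Here $\ell_n$ may diverge arbitrarily slowly.

### 2.4 Sharpness of the threshold $\beta=1/2$

**Theorem 6.** *Let $0<\beta<1/2$, $b_\pm>0$ and $\alpha\in(0,1)$. Let $f\propto e^{-p_0}$, where $p_0(x)=b_\pm|x|^\beta$ for $\pm x\ge0$, and put $f_m=f(\cdot-m)$. For every sequence $C_n$ of sets valid at level $1-\alpha$,*
$$\limsup_{n\to\infty}\ r_n^{-1}\,\mathbb E_{f_m}\mathrm{Leb}(C_n)>L_\alpha(f_m)\quad\text{for Lebesgue-almost every }m.$$

These densities satisfy every hypothesis of Theorem 5 except $\beta\ge1/2$. The obstruction is that a cusp of order below $1/2$ cannot be located faster than $r_n$, even parametrically (Prakasa Rao, 1968). Attaining $L_\alpha$ forces a set to agree asymptotically with the oracle's, and the oracles for two shifts at distance $r_n$ disagree. The passage to almost every $m$ follows the pattern of Le Cam's (1953) theorem on superefficiency. The proof is in Appendix S.7.

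## 3 Numerical values of the constant

At a smooth peak, $\beta=2$ and $c_\pm=|f''(\theta_0)|/2$. Then $\lambda_\pm=1/2$ and $\kappa_\pm=9f''(\theta_0)^2/320$, so the optimal expected length is asymptotic to
$$2\left(\frac{320\,f(\theta_0)}{9\,n\,f''(\theta_0)^2}\right)^{1/5}\mathbb E(z+Z)_+^{2/5}.$$
The following values are computed from (3), not from simulation.

| Density | $\beta$ | $L_\alpha(f)\big/\mathbb E(z+Z)_+^{2/(1+2\beta)}$ |
|---|---|---|
| Standard normal | 2 | $2(320\sqrt{2\pi}/9)^{1/5}\approx4.91$ |
| Standard Cauchy | 2 | $2(80\pi/9)^{1/5}\approx3.89$ |
| Laplace, $e^{-\lvert x\rvert}/2$ | 1 | $2(9+6\sqrt2)^{1/3}\approx5.19$ |

## 4 Conclusions and Future Directions

For finite sample valid inference on a mode, ignorance of $\beta$ costs nothing in the rate. At power-type peaks, ignorance of the density also costs nothing in the constant if and only if $\beta\ge1/2$.

We have not determined the best constant among intervals at a fixed level, or the best adaptive constant for $\beta<1/2$. The multivariate problem is not treated. Finally, the scales in Algorithm 2 were chosen to simplify the proof, and we make no claim about its length at moderate sample sizes.

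# Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We often use $nr_n^{1+2\beta}=1$.

## S.1 Auxiliary results

**Result 1** (Okamoto, 1958). If $Y$ is binomial and $t\ge0$, each of the events $\{\sqrt Y\ge\sqrt{\mathbb EY}+t\}$ and $\{\sqrt Y\le\sqrt{\mathbb EY}-t\}$ has probability at most $e^{-t^2}$.

**Result 2** (Edelman, 1990). If $X$ is unimodal with mode $\theta_0$, then $\mathbb P(|X-\theta_0|>t|X-a|)\le2/(t+1)$ for all $a\in\mathbb R$ and $t>1$.

An atom at the mode is allowed here. For $\theta_0=0<a$ the event is $ta/(t+1)<X<ta/(t-1)$, and the bound follows from concavity. The case $a<\theta_0$ is symmetric, and the event is empty for $a=\theta_0$.

**Result 3** (Tyurin, 2009). The Berry–Esseen inequality for iid summands holds with constant $0.4785$. Hence, if $T$ is a sum of iid variables in $[-1,1]$ and $\tau^2=\operatorname{Var}T>0$, then $\sup_x|\mathbb P(T-\mathbb ET\le x\tau)-\Phi(x)|\le1/\tau$.

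**Result 4** (Massart, 1990). The empirical distribution function $F_m$ of $m$ iid draws from $F$ satisfies $\mathbb P(\sup|F_m-F|>t)\le2e^{-2mt^2}$.

## S.2 Proof of Theorem 1

Apply Result 2 to $X_{N+i}$ given $X_i$ and sum over $i$. This gives $\mathbb P(\theta_0\notin I^0)\le\alpha/3$.

Now condition on $X_1,\dots,X_N$. This fixes all $J_j$, all $G_{jk}$, and the first condition in (1). Suppose $\theta_0<\inf J_j-k2^{-j}$. Concavity gives $F(J_j)\le F(J_j-k2^{-j})$. So $G'_{jk}\ge2t$ forces one of the two corresponding root counts to deviate by at least $t$, in a specified direction. By Result 1 this has probability at most $2e^{-t^2}$. The case $\theta_0>\sup J_j+k2^{-j}$ is symmetric.

A pair whose interval misses $\theta_0$ therefore meets the second condition in (1) with probability at most $\alpha e^{-k}e^{-G_{jk}}$. For fixed $k$, the sum of $e^{-G_{jk}}$ over the $j$ meeting the first condition is at most one. The total error probability is at most $\alpha/3+\alpha\sum_{k\ge1}e^{-k}<\alpha$. ∎

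## S.3 Proof of Theorem 2

Enlarge $R$ to an integer. The supremum in Assumption 1 is positive for small $\delta$. After decreasing $\delta_0$, we may thus assume that $\rho\delta_0^\beta\le1$ and that $f\ge f_*>0$ on $[\theta_0-\delta_0,\theta_0+\delta_0]$. Fix an integer $k\ge(R+1)^2$ with $(R+1)2^{-k}\le\delta_0$.

**One scale.** Let $j\ge k$, $h=2^{-j}$ and $s=s_j=\sqrt{Nh^{1+2\beta}}$, and suppose $s\ge1$. Number the bins consecutively as $B_i$, with $\theta_0\in B_0$. Write $\mu_i=\sqrt{NF(B_i)}$, $J_j=B_{\hat\imath}$ and $U=\lfloor\delta_0/h\rfloor\ge R+1$.

Let $1\le u\le U$ be an integer. If $|i|<u$ and $|i'|>Ru$, Assumption 1 gives $F(B_i)\ge(1+\rho(uh)^\beta)F(B_{i'})$. Also $\mu_i\ge\sqrt{Nhf_*}$, and $1-(1+x)^{-1/2}\ge x/4$ on $[0,1]$. With $c_1=\rho\sqrt{f_*}/4$, it follows that
$$\mu_i-\mu_{i'}\ge c_1su^\beta\qquad(|i|<u,\ |i'|>Ru).\tag{E.1}$$

Let $E_j$ be the event that

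- $y(B_i)$ and $y'(B_i)$ are within $c_1s/4$ of $\mu_i$ for all $|i|\le R+k$, and
- $|\hat\imath|\le R$.

By Result 1, the first requirement fails with probability at most $Ce^{-cs^2}$. If it holds and the second fails, some bin with $|i|>R$ has $y(B_i)\ge\mu_0-c_1s/4$. For $u<U$ there are $2R$ bins with $Ru<|i|\le R(u+1)$. By (E.1), each reaches this level with probability at most $\exp(-c_1^2s^2u^{2\beta}/2)$.

Each bin with $|i|>RU$ has mass at most $M=F(B_0)/(1+\rho(Uh)^\beta)$, and $M\ge f_*h/2$. Put all sufficiently distant bins into one group of mass at most $M$, and let each remaining bin with $|i|>RU$ be its own group. Merge pairs of groups as long as the merged mass is at most $M$. This leaves at most $1+2/M\le CU$ groups. As in (E.1), $\sqrt{NM}\le\mu_0-c_1sU^\beta$. So the root count of a whole group reaches $\mu_0-c_1s/4$ with probability at most $\exp(-c_1^2s^2U^{2\beta}/2)$. Altogether,
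$$\mathbb P(E_j^c)\le C\sum_{u\ge1}u\,e^{-cs_j^2u^{2\beta}}\le Ce^{-cs_j^2}.\tag{E.2}$$

On $E_j$ we have $|\hat\imath\pm k|>R(R+1)$. Applying (E.1) with $u=R+1$ gives $g_j:=\mu_{\hat\imath}-\max_\pm\mu_{\hat\imath\pm k}\ge c_1s_j$. Hence both $G_{jk}$ and $G'_{jk}$ lie in $[g_j/2,3g_j/2]$.

**All coarser scales.** Let $j$ be the largest integer with $s_j^2\ge C_1t$, where $C_1$ is a large constant. For $\log(2/\alpha)\le t\le cn$ with $c$ small, we have $k\le j\le\log_2n$. Since $s_i\ge2^{(j-i)/2}s_j$ for $i\le j$, (E.2) shows that $\bigcap_{i=k}^jE_i$ has probability at least $1-Ce^{-t}$. On this event, if $C_1$ is large enough,
$$\sum_{i=k}^je^{-G_{ik}}\le\sum_{m\ge0}e^{-c_12^{m/2}s_j/2}\le1,\qquad \frac{g_j}2\ge2\sqrt{\frac{3g_j}2+k+t}.$$
Thus $(j,k)$ is accepted. The width $W$ is then at most $(2k+1)2^{-j}\le C(t/n)^{1/(1+2\beta)}$, which is the tail bound.

**Second moment.** Let $w_0$ be the value of this width bound at $t=cn$. Integrating the tail bound gives the stated estimate for $\min(W,w_0)$.

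For the remainder, $W\le\mathrm{Width}(I^0)\le6n^2Y$, where $Y=\min_i|X_{N+i}-X_i|$. By independence, $\mathbb P(Y>x)\le(Cx^{-\gamma})^N$, so $\mathbb EY^4\le C$ for large $n$. Cauchy–Schwarz gives $\mathbb E[W^2\mathbf 1\{W>w_0\}]\le Cn^4e^{-cn/2}$, which is negligible. ∎

## S.4 Proof of Theorem 3

We first construct the flattened densities.

**Lemma 1.** *Let Assumption 2 hold and fix $u\ne0$. There are functions $\psi_{n,u}$, supported in a fixed compact set and converging uniformly to $\psi_u$, such that for large $n$*
$$g_{n,u}(x)=f(x)-r_n^\beta\,\psi_{n,u}\big((x-\theta_0)/r_n\big)$$
*is a density with mode $\theta_0+ur_n$. Both $\int g_{n,u}^2/f$ and $\int f^2/g_{n,u}$ are $1+O(1/n)$.*

*Proof.* By symmetry take $u>0$. The functions $p_n(x)=r_n^{-\beta}\{f_0-f(\theta_0+r_nx)\}$ are nonnegative, monotone on each half-line, and converge to $p$ locally uniformly. For $0\le y\le p_n(u)$ put
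$$H_n(y)=\int_{-\infty}^0(y-p_n)_++\int_0^u(y-p_n).$$
Choose $K$ with $p(-K)>p(u)$. For large $n$, the first integrand vanishes below $-K$. The function $H_n$ is continuous and $H_n(0)\le0\le H_n(p_n(u))$, so it has a root $y_n$. The corresponding function with $p$ in place of $p_n$ is strictly increasing with root $p(u^*)$. Hence $y_n\to p(u^*)$.

Let $\psi_{n,u}$ equal $(y_n-p_n)_+$ on $(-\infty,0]$, equal $y_n-p_n$ on $(0,u)$, and vanish elsewhere. It integrates to zero and converges uniformly to $\psi_u$.

Put $y^*=f_0-r_n^\beta y_n\ge f(\theta_0+ur_n)$. Then $g_{n,u}$ equals $\min(f,y^*)$ up to $\theta_0$, equals $y^*$ on $(\theta_0,\theta_0+ur_n)$, and equals $f$ afterwards. So it has the required mode. Finally, $\int(f-g_{n,u})^2=O(1/n)$, and both densities exceed $f_0/2$ wherever they differ. ∎

For bounded, compactly supported $\phi$, define
$$\mathbb W_n(\phi)=(nr_nf_0)^{-1/2}\sum_{i=1}^n\Big\{\phi\Big(\frac{X_i-\theta_0}{r_n}\Big)-\mathbb E_f\,\phi\Big(\frac{X_i-\theta_0}{r_n}\Big)\Big\}.$$
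Its variance is at most $\|\phi\|^2$. By the Lindeberg theorem, finitely many $\mathbb W_n(\phi_i)$ converge jointly to a centered normal vector with covariances $\int\phi_i\phi_j$. Put
$$Z_n(u)=\mathbb W_n(\psi_u)/\|\psi_u\|,\qquad \chi_n^*(u)=\mathbf 1\{Z_n(u)+d(u)\le z\}.$$
The indicator $\chi_n^*$ describes the oracle's set.

**Lemma 2.** *Let Assumption 2 hold, let $C_n$ be valid at level $1-\alpha$, and put $\chi_n(u)=\mathbf 1\{\theta_0+ur_n\in C_n\}$. Then $\liminf r_n^{-1}\mathbb E_f\mathrm{Leb}(C_n)\ge L_\alpha(f)$. Along any subsequence on which $r_n^{-1}\mathbb E_f\mathrm{Leb}(C_n)\to L_\alpha(f)$,*
$$\int_1^3\mathbb P_f\big(\chi_n(u)\ne\chi_n^*(u)\big)\,du\to0.\tag{E.3}$$

*Proof.* Fix $u\neq0$ and write $g=g_{n,u}$ and $d=d(u)$. The variables $\zeta_i=1-g(X_i)/f(X_i)$ are centered and uniformly $O(r_n^\beta)$. By Lemma 1, $\sum\zeta_i=dZ_n(u)+o_P(1)$ and $\sum\zeta_i^2=d^2+o_P(1)$. The likelihood ratio $\Lambda_n=\prod(1-\zeta_i)$ therefore satisfies
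$$\log\Lambda_n=-dZ_n(u)-d^2/2+o_P(1).$$
It is bounded in $L^2$, again by Lemma 1.

Let $\Lambda_*=e^{d^2/2-dz}$ and $\chi_n^0=\mathbf 1\{\Lambda_n\ge\Lambda_*\}$. Then $\mathbb P_f(\chi_n^0\ne\chi_n^*(u))\to0$, and
$$\mathbb E_f\chi_n^0\to\pi(u):=\Phi(z-d),\qquad\mathbb E_f[\chi_n^0\Lambda_n]\to\Phi(z)=1-\alpha.$$
Validity at $g$ gives $\mathbb E_f[\chi_n(u)\Lambda_n]\ge1-\alpha$. Write $\pi_n(u)=\mathbb E_f\chi_n(u)$. Since $(\chi_n(u)-\chi_n^0)(\Lambda_*-\Lambda_n)\ge0$, we obtain
$$\Lambda_*\{\pi_n(u)-\pi(u)\}\ge\mathbb E_f\big[|\chi_n(u)-\chi_n^0|\,|\Lambda_n-\Lambda_*|\big]-o(1).\tag{E.4}$$
In particular, $\liminf\pi_n(u)\ge\pi(u)$. By Fubini's theorem, $\int\pi_n=r_n^{-1}\mathbb E_f\mathrm{Leb}(C_n)$. Fatou's lemma proves the first claim.

Suppose $\int\pi_n\to\int\pi$ along a subsequence. Dominated convergence gives $\int(\pi-\pi_n)_+\to0$, so $\pi_n\to\pi$ in $L^1$. Every further subsequence thus contains one along which $\pi_n(u)\to\pi(u)$ for almost every $u$. For such $u$, the expectation in (E.4) tends to zero. The limit law of $\Lambda_n$ has no atoms, so $\mathbb P_f(\chi_n(u)\ne\chi_n^0)\to0$. Bounded convergence yields (E.3). ∎

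It remains to prove strictness. Suppose that intervals $C_n$ give equality in Theorem 3. By (E.3), there are a subsequence and points $1<u_1<u_2<u_3<3$ such that $\mathbb P_f(\chi_n(u_i)\ne\chi_n^*(u_i))\to0$ for each $i$.

The functions $\psi_{u_i}$ are linearly independent, because their supports have distinct right endpoints. Hence $(Z_n(u_i))_{i\le3}$ has a nondegenerate normal limit. The pattern $(\chi_n(u_1),\chi_n(u_2),\chi_n(u_3))=(1,0,1)$ then has positive limiting probability, which is impossible for an interval. ∎

## S.5 Proof of Theorem 4

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be iid in $[-1,1]$ with $\mathbb EY_1\le0$. Put $T=\sum Y_i$ and $V=\sum Y_i^2$. For $x\ge0$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\big(T>x\sqrt V+(x+1)\varepsilon^{-3/2}\big)\le1-\Phi(x)+2\varepsilon.$$

*Proof.* Let $v=\mathbb EV$ and $\tau^2=\operatorname{Var}T\le v$. We may assume $v>0$. Since $\mathbb E(\sqrt V-\sqrt v)^2\le\operatorname{Var}(V)/v\le1$, we have $\sqrt V\ge\tau-\varepsilon^{-1/2}$ with probability at least $1-\varepsilon$. When this holds, the event in the lemma implies $T-\mathbb ET>x\tau+\varepsilon^{-3/2}$.

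If $\tau\ge1/\varepsilon$, Result 3 bounds the probability of the last event by $1-\Phi(x)+\varepsilon$. If $\tau<1/\varepsilon$, Chebyshev's inequality bounds it by $\tau^2\varepsilon^3\le\varepsilon$. ∎

Let $\theta_0$ be a mode of $F$. Condition on $S_1$ and $S_2$, and suppose the algorithm reaches Step 4. The function $\phi_{\theta_0}$ integrates to zero and vanishes outside an open interval with endpoint $\theta_0$. Moving away from $\theta_0$, it is negative up to some point $x_0$ and positive afterwards. On that open interval, $F$ has a density $f$ that is nonincreasing away from $\theta_0$. Therefore
$$\int\phi_{\theta_0}\,dF=\int\phi_{\theta_0}(x)\{f(x)-f(x_0)\}\,dx\le0.$$
By Lemma 3, (4) fails at $\theta_0$ with conditional probability at most $(\alpha-3\varepsilon)+2\varepsilon$. By Theorem 1, $\mathbb P(\theta_0\notin I)\le\varepsilon$. A union bound completes the proof. ∎

## S.6 Proof of Theorem 5

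We begin with the accuracy of the preliminary estimates.

**Lemma 4.** *Let Assumption 2 hold with $\beta\ge1/2$. For large $n$ there is an event $\mathcal G$, determined by $S_1$ and $S_2$, with $\mathbb P(\mathcal G^c)\le C\ell^{-1/2}$. On $\mathcal G$, Algorithm 2 reaches Step 4 and*
$$r_n\le w\le\ell^2r_n,\qquad|\widehat\theta-\theta_0|\le\ell^{-1/4}r_n,\qquad|\widehat\beta-\beta|+\Big|\widehat c_+-\frac{c_+}{c_++c_-}\Big|\le\frac C\ell.$$

*Proof.* **The initial interval.** Theorem 2 with $t=\ell$ gives $w\le C\ell r_n\le\ell^2r_n$, except with probability $Ce^{-\ell}$. The interval misses $\theta_0$ with probability at most $\ell^{-2}$.

Under $g_{n,1}$, it misses $\theta_0+r_n$ with probability at most $\ell^{-2}$. By Cauchy–Schwarz and Lemma 1, it does so under $f$ with probability at most $(\int f^2/g_{n,1})^{n_1/2}\ell^{-1}\le C/\ell$. Thus, with probability at least $1-C/\ell$,
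$$r_n\le w\le\ell^2r_n\quad\text{and}\quad|\widetilde\theta-\theta_0|\le w.$$
Condition on such an $S_1$, and put $\delta_j=(\widetilde\theta-\theta_0)/h_j$. Then $|\delta_j|\le8^{-j}$ and $8^jr_n\le h_j\le n^{o(1)}r_n$, because $\ell^2=o(\log n)$.

**The extrapolation.** Define $v(\delta)\in\mathbb R^6$ by $v_i^\pm(\delta)=c_\pm\int_1^2(2^ix\pm\delta)^\beta dx$. With $q=2^\beta$ and $a=(2q-1)/(\beta+1)$, as $\delta\to0$,
$$v_i^\pm(\delta)=c_\pm\{aq^i\pm(q-1)(q/2)^i\delta\}+O(\delta^2).$$
At $A=-v(\delta)$ this gives
$$D_i^\pm=c_\pm(q-1)q^i\{a\pm(q/2-1)2^{-i}\delta\}+O(\delta^2).$$
The linear terms cancel in $D_i^+D_i^-$, so $Q=q+O(\delta^2)$. Substituting,
$$(Q-1)(A_0^--A_0^+)+D_0^--D_0^+=(q-1)(c_++c_-)\tfrac q2\,\delta+O(\delta^2),$$
$$D_0^++D_0^-=(q-1)(c_++c_-)\,a+O(\delta).$$
The prefactor in $\Gamma$ is $2a/q+O(\delta^2)$. Hence
$$\Gamma(-v(\delta))=\delta+O(\delta^2).\tag{E.5}$$
All vectors near $-v(0)$ are regular, and $\Gamma$, $Q$ and $D_0^+/(D_0^++D_0^-)$ are smooth there. Regularity and these three functions are unchanged if a constant is added to all entries, or if all entries are multiplied by a positive number.

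**The noise.** By Assumption 2, entrywise,
$$h_j^{-\beta}(A^{(j)}-f_0)=-v(\delta_j)+O(h_j^\eta)+\xi_j,\qquad\xi_j=h_j^{-\beta}(A^{(j)}-\mathbb EA^{(j)}).$$
The binomial variance bound gives $\mathbb E|\xi_j|^2\le C/(n_1h_j^{1+2\beta})\le C\ell(r_n/h_j)^2$. Recall that $r_n/h_j\le8^{-j}$ and $j>\ell^2$. By Markov's inequality, with probability at least $1-C/\ell$,
$$\max_j|\xi_j|\le1/\ell\quad\text{and}\quad\sum_jh_j|\xi_j|^2\le r_n/\ell.$$
On this event every $A^{(j)}$ is regular, and the bounds on $\widehat\beta$ and $\widehat c_+$ hold.

Let $\nabla$ be the gradient of $\Gamma$ at $-v(0)$. Taylor's theorem and (E.5) give
$$\Gamma(A^{(j)})=\delta_j+\nabla\cdot\xi_j+O(\delta_j^2+|\xi_j|^2+h_j^\eta).$$
For large $n$, both $h_j\delta_j^2\le8^{-j}w$ and $h_j^{1+\eta}$ are at most $r_n/\ell$. There are $\ell^2$ values of $j$, so
$$\widehat\theta-\theta_0=-\ell^{-2}\sum_jh_j\nabla\cdot\xi_j+O(r_n/\ell).$$

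The sum is the centered average over $S_2$ of a single function. This function is bounded by $Ch_j^{-\beta}$ on each of the disjoint sets $\{h_j\le|x-\widetilde\theta|<8h_j\}$ and vanishes elsewhere. Therefore
$$\operatorname{Var}\Big(\ell^{-2}\sum_jh_j\nabla\cdot\xi_j\Big)\le\frac C{n_1\ell^4}\sum_jh_j^{1-2\beta}\le\frac{Cr_n^{1-2\beta}}{n\ell}=\frac{Cr_n^2}\ell.$$
The second inequality uses $h_j\ge r_n$ and $\beta\ge1/2$. Chebyshev's inequality finishes the proof. ∎

**Step 1: exceptional events.** Let $\mathcal B$ be the event that $\mathcal G$ fails or that $I\not\subset[\widehat\theta-\ell r_n,\widehat\theta+\ell r_n]$. Lemma 4, Theorem 1, and Theorem 2 with $t=\log(2/\varepsilon)$ give $\mathbb P(\mathcal B)\le C\ell^{-1/2}$. By Cauchy–Schwarz and the moment bound in Theorem 2,
$$\mathbb E[\mathrm{Width}(I)\mathbf 1_{\mathcal B}]\le Cr_n\ell^{-1/4}\log\ell=o(r_n).\tag{E.6}$$
From now on, $\mathbb P'$ and $\mathbb E'$ are conditional on $(S_1,S_2)$, and we work on $\mathcal G$. All $o(1)$ terms are uniform over $\mathcal G$. We say that $\theta$ *passes* if (4) holds.

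**Step 2: moments of the test statistic.** Let $\varphi_\pm=\psi_{\pm1}/\sup|\psi_{\pm1}|$, and define $\widehat\varphi_\pm$ likewise. These functions depend only on $(\beta,c_+/c_-)$ and its estimate, continuously in $L^2$. So $\|\widehat\varphi_\pm-\varphi_\pm\|=o(1)$. For large $n$, all are supported in $[-K,K]$ with $K=1+\max_\pm\lambda_\pm$.

Fix $u_0>0$ and take $\theta=\widehat\theta+ur_n$ with $u_0\le|u|\le\ell$. Let $\pm$ be the sign of $u$. Since $w/\ell^3\le r_n/\ell$, for large $n$ we have $\phi_\theta(x)=\widehat\varphi_\pm((x-\widehat\theta)/(|u|r_n))$. Assumption 2 and Lemma 4 give, uniformly in such $u$ and in $|y|\le K$,
$$f(\widehat\theta+|u|r_ny)=f_0-(|u|r_n)^\beta\{p(y)+o(1)\}.$$
We have $\int\widehat\varphi_\pm=0$ exactly. Also $-\int\varphi_\pm p=\int\varphi_\pm\psi_{\pm1}=\|\varphi_\pm\|\sqrt{\kappa_\pm}$, and $|S_3|/n\to1$. Hence, uniformly in $u_0\le|u|\le\ell$,
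$$\sigma(u)^2:=\mathbb E'V=(1+o(1))\,nr_n|u|f_0\|\varphi_\pm\|^2,\qquad\mathbb E'T=(1+o(1))\,\sigma(u)d(u).\tag{E.7}$$
The conditional variances of $T$ and $V$ are at most $\sigma(u)^2$. Since $nr_n$ is a positive power of $n$, the last term in (4) is $o(\sigma(u))$.

**Step 3: proof of (i).** Fix $u\ne0$ and write $\sigma=\sigma(u)$. The conditional variance of $T$ is $\sigma^2-(\mathbb E'T)^2/|S_3|=(1+o(1))\sigma^2$. Also $V/\sigma^2\to1$ in probability and $z_n\to z$. Result 3 yields
$$\mathbb P'(\widehat\theta+ur_n\text{ passes})=\Phi(z-d(u))+o(1).$$

For $1\le|u|\le\ell$ and large $n$, (E.7) shows that passing requires either $\mathbb E'T-T\ge\sigma(u)d(u)/4$ or $z_n\sqrt V\ge\sigma(u)d(u)/4$. By the inequalities of Chebyshev and Markov, this has probability at most $C/d(u)^2\le C|u|^{-1-2\beta}$. This bound is integrable, so dominated convergence gives
$$\int_{-\ell}^\ell\mathbb P'(\widehat\theta+ur_n\text{ passes})\,du=L_\alpha(f)+o(1).$$
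With (E.6), we get $\limsup r_n^{-1}\mathbb E\,\mathrm{Leb}(\widehat{\mathrm{CS}}_{n,\alpha})\le L_\alpha(f)$. Theorems 3 and 4 give the matching lower bound.

**Step 4: proof of (ii).** At $\theta=\theta_0$, the algorithm uses $t=ur_n$ with $\ell^{-3}\le|u|\le\ell^{-1/4}$. The function $\phi_{\theta_0}$ integrates to zero and is supported within $C|t|$ of $\theta_0$. Thus $|\mathbb E'T|\le Cn|t|^{1+\beta}$, while $\sigma^2=\mathbb E'V$ is of exact order $n|t|$.

It follows that $|\mathbb E'T|/\sigma\le C|u|^{\beta+1/2}\to0$ and $\sigma\varepsilon^{3/2}\to\infty$. As in Step 3, $\theta_0$ passes with probability $\Phi(z)+o(1)=1-\alpha+o(1)$. Since $\mathbb P(\mathcal G^c)$ and $\mathbb P(\theta_0\notin I)$ tend to zero, (ii) follows.

**Step 5: proof of (iii).** Let $\nu=\sum_{X\in S_3}(\delta_X-F)$, where $\delta_X$ is a unit point mass. Let $\Omega(a)$ be the supremum of $|\nu(B)|$ over intervals $B\subset[\widehat\theta-a,\widehat\theta+a]$. The number of points in this window has mean and variance at most $2nf_0a$. Conditioning on that number and applying Result 4 gives $\mathbb E'\Omega(a)^2\le Cnf_0a$, with an absolute constant $C$.

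For $s>0$, the sets $\{\phi_\theta>s\}$ and $\{\phi_\theta<-s\}$ are intervals. Integrating over $s$ shows that, for the $\theta$ of Step 2,
$$|T-\mathbb E'T|\le2\Omega(K|u|r_n),\qquad|V-\mathbb E'V|\le2\Omega(K|u|r_n).$$
Define $u_\pm>0$ by $d(\pm u_\pm)=z$, and put
$$M=\sup_{1\le x\le\ell/u_+}\frac{2\Omega(Kxu_+r_n)}{x^{1/4}\sigma(xu_+)}.$$
Split the range of $x$ into dyadic blocks and use (E.7). This gives $\mathbb E'M^2\le CK\|\varphi_+\|^{-2}\sum_{i\ge0}2^{-i/2}\le C_*^2$, where $C_*$ depends only on $\beta$ and $c_+/c_-$.

Suppose $\widehat\theta+xu_+r_n$ passes, with $1\le x\le\ell/u_+$. Writing $\sigma=\sigma(xu_+)$,
$$(1-o(1))\,\sigma zx^{\beta+1/2}-Mx^{1/4}\sigma\le z_n(\sigma+Mx^{1/4})+o(\sigma).$$
Since $\beta\ge1/2$ and $\sigma\to\infty$, this implies $x^{3/4}\le(1+o(1))(1+M/z)$. The same argument applies to the left of $\widehat\theta$. Jensen's inequality and (E.6) now give
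$$\limsup r_n^{-1}\,\mathbb E\,\mathrm{Width}(\widehat{\mathrm{CS}}_{n,\alpha})\le(u_++u_-)(1+C_*/z)^{4/3}.$$
On the other hand, (3) and $2/(1+2\beta)\le1$ give
$$L_\alpha(f)=(u_++u_-)\,\mathbb E(1+Z/z)_+^{2/(1+2\beta)}\ge(u_++u_-)\,\mathbb E\min(1,1+Z/z)\ge(u_++u_-)\Big(1-\frac1{2z}\Big).$$
For $z\ge1$, the ratio of the two bounds is at most $1+C/z$. ∎

## S.7 Proof of Theorem 6

Every $f_m$ satisfies Assumption 2 with $\eta=\beta$ and $p=f(0)p_0$. All have the same constant $L=L_\alpha(f)$. Write $\mathbb P_m$ for probability under $f_m$.

**Nearby shifts.** The log-ratio $\log(f/f_s)=p_0(\cdot-s)-p_0$ is bounded by $Cs^\beta$ for $s>0$. So for $0<s\le1$,
$$\int\frac{f^2}{f_s}-1\le C\int\{p_0(x-s)-p_0(x)\}^2dx=Cs^{1+2\beta}\int\{p_0(x-1)-p_0(x)\}^2dx.$$
The last integrand is $O(|x|^{2\beta-2})$ at infinity, so the integral is finite because $\beta<1/2$. Take $s=r_n$. Cauchy–Schwarz then gives, for every event $E$ and every $m$,
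$$\mathbb P_m(E)\le C\,\mathbb P_{m+r_n}(E)^{1/2}.\tag{E.8}$$

**Two oracles would have to agree.** Let $\chi^*_{n,m}$ be the indicator $\chi_n^*$ built from $f_m$, and let $\Delta_n(m)$ be the integral in (E.3) for $f_m$. Suppose the theorem fails. By Lemma 2, on a set of $m$ of positive measure we have $r_n^{-1}\mathbb E_{f_m}\mathrm{Leb}(C_n)\to L$, and hence $\Delta_n(m)\to0$.

By Egorov's theorem, $\Delta_n\to0$ uniformly on a set $\mathcal M$ of positive measure. By Steinhaus's theorem, $\mathcal M-\mathcal M$ contains a neighborhood of zero. So for large $n$ there is $m_n$ with both $m_n$ and $m_n+r_n$ in $\mathcal M$.

For $u\in[2,3]$, compare each of $\chi^*_{n,m_n}(u)$ and $\chi^*_{n,m_n+r_n}(u-1)$ with $\mathbf 1\{m_n+ur_n\in C_n\}$. By (E.8) and Jensen's inequality,
$$\int_2^3\mathbb P_{m_n}\big(\chi^*_{n,m_n}(u)\ne\chi^*_{n,m_n+r_n}(u-1)\big)\,du\le\Delta_n(m_n)+C\Delta_n(m_n+r_n)^{1/2}\to0.\tag{E.9}$$

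**They do not agree.** By translation, the integrand in (E.9) does not depend on $m_n$, so take $m_n=0$. With $\mathbb W_n$ defined from $f$, the two indicators compare
$$\frac{\mathbb W_n(\psi_u)}{\|\psi_u\|}\qquad\text{and}\qquad\frac{\mathbb W_n(\psi_{u-1}(\cdot-1))+e_n}{\|\psi_{u-1}\|}$$
with fixed thresholds. Here $e_n$ is the deterministic difference of the centerings. It converges to the finite limit $f(0)^{-1/2}\int\psi_{u-1}(x-1)\{p(x-1)-p(x)\}\,dx$.

The supports of $\psi_u$ and $\psi_{u-1}(\cdot-1)$ have the distinct left endpoints $-\lambda_+u$ and $1-\lambda_+(u-1)$. The two functions are thus linearly independent, and the pair of statistics has a nondegenerate bivariate normal limit. The integrand in (E.9) therefore has a positive limit for every $u\in[2,3]$. By Fatou's lemma, this contradicts (E.9). ∎
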